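\documentclass[12pt,twoside]{report}
\usepackage{amsmath,amssymb,enumerate,geometry}
\title{Finite-time settling for differential inclusions with applications to symmetric Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[chapter]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}{\textbf{Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Sign}{Sign}
\begin{document}
\maketitle

\begin{abstract}
We study Hopfield networks with constant symmetric weights, arbitrary bounded nondecreasing activations, and leak terms whose slopes lie between two positive constants. The activations may be discontinuous and the weight matrix may be indefinite. We prove that Hopfield's energy is nonincreasing along every solution of the associated differential inclusion, and that for almost every input the state of every solution converges. All such networks with activation $g$ have outputs that become constant in finite time, for almost every input, if and only if $g$ is locally constant almost everywhere and $1/(g-w)$ is locally integrable for almost every $w$. For nonconstant activations with finitely many steps, all outputs become constant for every input exactly when no principal minor of the weight matrix vanishes. A nondegenerate network of $n$ sign neurons switches fewer than $3^n$ times, even if each neuron runs at its own positive, locally integrable rate.\\
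\textbf{Keywords:} finite-time convergence, differential inclusions, Hopfield networks, discontinuous activations, sliding modes, best-response dynamics
\end{abstract}

\chapter{Introduction}
This paper concerns finite-time convergence for the differential inclusion
\begin{equation*}
x_i'\in -h_i(x_i)+\sum_{j=1}^n T_{ij}G_j(x_j)+I_i,\qquad i=1,\ldots,n,
\end{equation*}
which describes a Hopfield network. The map $G_j$ is obtained from a bounded nondecreasing activation $g_j$ by filling in its jumps. The slopes of $h_i$ lie between two positive constants, and the matrix $T$ is constant and symmetric. We assume nothing about the sign of $T$. Thus the network may store many patterns, and its solutions may slide along discontinuities and branch. The selection $u(t)\in G(x(t))$ that drives a solution is its output. A solution \emph{settles} if its output is constant from some time on.

Matusik, Nowakowski, Plaskacz and Rogowski \cite{MNPR} ask whether a Hopfield network can recognize a pattern in finite time. They distinguish weak statements, about some solution from each initial state, from strong ones, about every solution. We take recognition to mean settling and answer their question for symmetric networks in both forms.

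The main obstacle is that Hopfield's energy is a function of the output, which is merely measurable, so the energy cannot be differentiated along a solution. We compare the energy at two times and average over both times instead. This shows that the energy is nonincreasing along every solution (Theorem \ref{energy}) and that, for almost every input $I$, the state of every solution converges (Theorem \ref{conv}).

The condition for settling turns out to be
\begin{equation}\label{S}
\left\{\begin{array}{l}
g \textup{ is constant near almost every point of } \R,\\[1mm]
\displaystyle\int_{-r}^{r}\frac{dx}{|g(x)-w|}<\infty \textup{ for all } r>0 \textup{ and almost every } w\in\R.
\end{array}\right.
\end{equation}
If all activations satisfy (\ref{S}), then for every symmetric $T$ and almost every $I$ every solution settles. Moreover, its output differs from all equilibrium outputs for a total time of at most $O(1+\log(1+|x(0)|))$, with a constant that depends only on the network. If $g$ violates (\ref{S}), then even the weak statement fails for a single neuron, on a set of inputs that is not null (Theorem \ref{main}).

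For nonconstant activations with finitely many steps we treat every input. The weak statement always holds. The strong one holds for all inputs if and only if all principal minors of $T$ are nonzero (Corollary \ref{steps}). For sign neurons, under a nondegeneracy condition, we also allow rates and leak terms that are measurable in time (Theorem \ref{async}). Time-dependent weights are not covered. As a by-product, every best-response path in a two-player potential game approaches the set of Nash equilibria exponentially fast (Corollary \ref{games}).

The energy method is due to Hopfield \cite{H82,H84} and to Cohen and Grossberg \cite{CG}, for discrete updates and for smooth activations. The basic results on finite-time convergence with discontinuous activations are those of Forti and Nistri \cite{FN}; see also \cite{FGNP,MPZ}. For Hopfield networks these works assume that $-T$ is Lyapunov diagonally stable. For symmetric $T$ this means that $T$ is negative definite, which leaves a single equilibrium and excludes associative memories. The network theorem in \cite{MNPR} is local and needs a leak term that dominates the coupling. Threshold networks without self-connections are analysed in \cite{Ed}.

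With equal linear leak terms, a threshold network is closely related to best-response dynamics in a potential game, where the potential of the averaged strategy is a known Lyapunov function \cite{Ha}. Harris \cite{Ha} conjectured exponential convergence in weighted potential games. Swenson, Murray and Kar \cite{SMK} proved it for almost every potential game and almost every initial point. For piecewise linear paths, the monotonicity of the energy at a switch corresponds to the improvement principle of Monderer and Sela \cite{MS}. Our averaging kernel is in the spirit of the multipliers of Zames and Falb \cite{ZF}.

\chapter{Finite-time settling of a differential inclusion with symmetric coupling}
In this chapter we prove an energy inequality for all solutions and deduce their convergence. We then obtain weak and strong settling when the set-valued part takes finitely many values. We allow coordinates to be grouped into blocks, which covers winner-take-all units and games.

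Write $x=(x_1,\ldots,x_p)\in\R^n$, where each $x_i$ is a block of coordinates, and consider
\begin{equation}\label{incl}
x'(t)\in -h(x(t))+TG(x(t))+I .
\end{equation}
Throughout the chapter we assume that, for some $0<m\le L$,
\begin{equation}\label{ass}
\left\{\begin{array}{l}
T \textup{ is a symmetric matrix and } I\in\R^n,\\
G=\partial\Gamma, \textup{ where } \Gamma(x)=\sum_i\Gamma_i(x_i) \textup{ and each } \Gamma_i \textup{ is convex and Lipschitz},\\
h(x)=(h_1(x_1),\ldots,h_p(x_p)),\quad h(0)=0,\\
\textup{for each } i, \textup{ either } h_i(x_i)=d_ix_i \textup{ with } d_i\in[m,L],\\
\quad\textup{or } x_i \textup{ is scalar and all difference quotients of } h_i \textup{ lie in } [m,L].
\end{array}\right.
\end{equation}
The map $G$ is bounded and has a closed graph and nonempty compact convex values. Each $G_i=\partial\Gamma_i$ is monotone, and the sets $G_i^{-1}(w)$ are closed and convex.

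By a \emph{solution} we mean a pair $(x,u)$ in which the state $x$ is locally absolutely continuous, the output $u$ is measurable, and
\begin{equation*}
u(t)\in G(x(t)),\qquad x'(t)=-h(x(t))+Tu(t)+I\qquad\textup{for a.a. } t.
\end{equation*}
Outputs that agree almost everywhere are identified. Unless stated otherwise, solutions are defined on $[0,\infty)$. They exist for every initial state $x_0$ by the standard theorem for upper semicontinuous inclusions \cite{AC}. Since $h(x)\cdot x\ge m|x|^2$, every solution satisfies
\begin{equation}\label{ball}
|x(t)|\le R\quad\textup{for } t\ge t_*(x_0):=m^{-1}\log(1+|x_0|),
\end{equation}
where $R=1+m^{-1}\sup\{|Tw+I|:w\in G(\R^n)\}$.

We call $(x^*,u^*)$ an \emph{equilibrium} if $u^*\in G(x^*)$ and $h(x^*)=Tu^*+I$. The set of equilibrium outputs $u^*$ is denoted by $\U$. We say that a solution \emph{settles} by time $t_1$ if $u$ is constant on $[t_1,\infty)$. The state then converges exponentially, and the constant belongs to $\U$ because the graph of $G$ is closed.

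\begin{prop}\label{hold}
If $u^*\in\U\cap G(x(t_1))$, then the solution can be continued from time $t_1$ with the constant output $u^*$.
\end{prop}
\begin{prf}
Let $(x^*,u^*)$ be the equilibrium and solve $x'=h(x^*)-h(x)$ from time $t_1$. Each block stays on the segment from $x_i(t_1)$ to $x_i^*$. This segment lies in the convex set $G_i^{-1}(u_i^*)$.
\end{prf}

The \emph{energy} is defined on the range of $G$ by
\begin{equation*}
E(u)=-\tfrac12u\cdot Tu-I\cdot u+F(u),\qquad F(u)=\sum_iF_i(u_i).
\end{equation*}
For a block with linear leak, $F_i=d_i\Gamma_i^*$, where $\Gamma_i^*$ is the convex conjugate. For the other blocks, $F_i$ is a primitive of $h_i\circ G_i^{-1}$, which is single valued outside a countable set. In both cases, if $u\in G(x)$ and $\hat u\in G(\hat x)$, then
\begin{equation*}
h(x)\cdot(\hat u-u)\le F(\hat u)-F(u)\le h(\hat x)\cdot(\hat u-u).
\end{equation*}
In particular, $E$ is bounded on the image under $G$ of a bounded set. The two outer terms differ by at most $L(\hat u-u)\cdot(\hat x-x)$. Put $f=Tu+I-h(x)$ and $\hat f=T\hat u+I-h(\hat x)$. Symmetry gives $\hat u\cdot T\hat u-u\cdot Tu=(\hat u-u)\cdot T(u+\hat u)$, and therefore
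\begin{equation}\label{trap}
\bigl|\,2E(u)-2E(\hat u)-(\hat u-u)\cdot(f+\hat f)\,\bigr|\le L\,(\hat u-u)\cdot(\hat x-x).
\end{equation}

We shall also use the chain rule for convex functions. If $x$ and $\Gamma\circ x$ are differentiable at $t$, then the subgradient inequality, applied on both sides of $t$, gives
\begin{equation}\label{chain}
(\Gamma\circ x)'(t)=w\cdot x'(t)\quad\textup{for every } w\in G(x(t)).
\end{equation}
For a solution $(x,u)$ we write
\begin{equation*}
\delta(t,s)=(u(s)-u(t))\cdot(x(s)-x(t))\ge0 .
\end{equation*}

\begin{thm}[Energy inequality]\label{energy}
For every solution, all $a<b$ in its domain and all $\kappa>L$,
\begin{equation}\label{ineq}
\frac{\kappa(\kappa-L)}{2}\iint\limits_{a<t<s<b}e^{-\kappa(s-t)}\delta(t,s)\,dt\,ds
\le\int\limits_a^b\bigl(e^{-\kappa(t-a)}-e^{-\kappa(b-t)}\bigr)E(u(t))\,dt .
\end{equation}
The function $E(u(\cdot))$ is nonincreasing on a set of full measure.
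\end{thm}
\begin{prf}
For almost every $t$ and every $s$ put
\begin{equation*}
B(t,s)=\Gamma(x(s))-\Gamma(x(t))-u(t)\cdot(x(s)-x(t))\ge0 .
\end{equation*}
Then $B(t,t)=0$ and $B(t,s)+B(s,t)=\delta(t,s)$. The function $B$ is locally Lipschitz in its second argument, and only that argument will be differentiated. By (\ref{chain}),
\begin{equation*}
\partial_sB(t,s)=(u(s)-u(t))\cdot x'(s),\qquad -\partial_tB(s,t)=(u(s)-u(t))\cdot x'(t).
\end{equation*}
Hence (\ref{trap}) yields, for almost every $(t,s)$,
\begin{equation}\label{two}
2E(u(t))-2E(u(s))\ge\partial_sB(t,s)-\partial_tB(s,t)-L\delta(t,s).
\end{equation}
Integration by parts gives
\begin{align*}
\int_t^be^{-\kappa(s-t)}\partial_sB(t,s)\,ds&=e^{-\kappa(b-t)}B(t,b)+\kappa\int_t^be^{-\kappa(s-t)}B(t,s)\,ds,\\
-\int_a^se^{-\kappa(s-t)}\partial_tB(s,t)\,dt&=e^{-\kappa(s-a)}B(s,a)+\kappa\int_a^se^{-\kappa(s-t)}B(s,t)\,dt.
\end{align*}
Both boundary terms are nonnegative. Multiply (\ref{two}) by $e^{-\kappa(s-t)}$ and integrate over $a<t<s<b$; all integrands are bounded. The right side is at least $(\kappa-L)\iint e^{-\kappa(s-t)}\delta$. By Fubini's theorem, the left side equals $2/\kappa$ times the right side of (\ref{ineq}). This proves (\ref{ineq}).

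If $a<b$ are Lebesgue points of $E(u(\cdot))$, then $\kappa$ times the right side of (\ref{ineq}) tends to $E(u(a))-E(u(b))$ as $\kappa\to\infty$. So this difference is nonnegative.
\end{prf}

We say that a solution is \emph{idle} on an interval $J$ if $\delta=0$ almost everywhere on $J\times J$. By (\ref{ineq}), this is the case whenever the energy is constant on $J$. Put
\begin{equation*}
P_J=\bigcap_{s\in J}G(x(s)),\qquad X_J=\prod_i\overline{\mathrm{co}}\;x_i(J).
\end{equation*}
The set $P_J$ is compact and convex. Since the sets $G_i^{-1}(w)$ are closed and convex,
\begin{equation}\label{hull}
P_J\subset G(y)\quad\textup{for every } y\in X_J.
\end{equation}

\begin{prop}\label{idle}\
\begin{enumerate}[(i)]
\item If a solution is idle on $J$, then $u(t)\in P_J$ for almost every $t\in J$.
\item If $\U$ is finite, then every bounded solution that is defined and idle on $\R$ is an equilibrium.
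\end{enumerate}
\end{prop}
\begin{prf}
(i) For almost every $t\in J$ we have $B(t,s)=0$ for almost every $s\in J$, and so for every $s\in J$ by continuity. Thus the affine minorant of $\Gamma$ with slope $u(t)$ that touches at $x(t)$ also touches at $x(s)$. This means that $u(t)\in G(x(s))$.

(ii) Let $\varphi(t)=\frac m2e^{-m|t|}$ and $\bar u=\varphi*u$. Then $\bar u(t)\in P_\R$ and
\begin{equation*}
T\bar u+I=\varphi*h(x)+\varphi'*x .
\end{equation*}
Note that $|\varphi'|=m\varphi$ and $\int\varphi'=0$. For a block with linear leak, the right side is $d_i(\varphi+\varphi'/d_i)*x_i$, and $\varphi+\varphi'/d_i$ is a probability density. For a scalar block, with $\alpha=\inf x_i$, we have
\begin{equation*}
\varphi*(h_i(x_i)-h_i(\alpha))+\varphi'*(x_i-\alpha)\ge0 .
\end{equation*}
So the right side is at least $h_i(\inf x_i)$, and in the same way it is at most $h_i(\sup x_i)$. Consequently, for each $t$ there is $y\in X_\R$ with $T\bar u(t)+I=h(y)$. By (\ref{hull}), $\bar u(t)\in\U$.

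The continuous function $\bar u$ is therefore a constant $u^*\in\U$. Since $u=\bar u-m^{-2}\bar u''$ in the sense of distributions, $u=u^*$. If $x^*$ is the corresponding state, then $|x(t)-x^*|\le e^{-m(t-s)}|x(s)-x^*|$ for $s<t$. Letting $s\to-\infty$ gives $x=x^*$.
\end{prf}

We parametrize the graph of $G$ in Minty's way. The maps $\xi=(\mathrm{id}+G)^{-1}$ and $\eta=\mathrm{id}-\xi$ are $1$-Lipschitz, and $z\mapsto(\xi(z),\eta(z))$ is a bijection of $\R^n$ onto the graph. Equilibria correspond to the solutions of
\begin{equation}\label{Phi}
\Phi(z):=h(\xi(z))-T\eta(z)=I .
\end{equation}
The map $\Phi$ is Lipschitz, and it is proper because $\eta$ is bounded. We recall the area formula \cite{EG}: for every measurable $A\subset\R^n$,
\begin{equation}\label{area}
\int_{\R^n}\#\bigl(A\cap\Phi^{-1}(I)\bigr)\,dI=\int_A|\det D\Phi(z)|\,dz .
\end{equation}

\begin{thm}[Convergence]\label{conv}
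The set $\U$ is finite for almost every $I$. Whenever it is finite, the state of every solution converges to an equilibrium state. Moreover, for each $\varepsilon>0$ there is then a number $K_\varepsilon$ with the following property. Every solution bounded by $R$ stays within distance $\varepsilon$ of the equilibrium states on all but at most $K_\varepsilon$ of the intervals $[j,j+1]$, $j=0,1,\ldots$
\end{thm}
\begin{prf}
The first claim follows from (\ref{area}), applied to balls, and from the properness of $\Phi$.

Let $\U$ be finite and fix $\varepsilon$. Call $j$ \emph{bad} for a solution if the stated property fails on $[j,j+1]$. We claim that there is an integer $k\ge1$ such that, for every solution bounded by $R$ and every bad $j\ge k$,
\begin{equation}\label{bad}
\iint_{[j-k,j+k]^2}\delta\ge1/k .
\end{equation}
Otherwise, choose a counterexample for each $k$ and shift time so that its bad interval is $[0,1]$. The states are uniformly bounded and Lipschitz. Along a subsequence they converge locally uniformly on $\R$, and the outputs converge weakly$^*$ on bounded intervals. The differential equation and the subgradient inequalities pass to the limit. So do the integrals of $\delta$ over bounded squares. The limit is thus a bounded solution that is idle on $\R$. By Proposition \ref{idle} it is an equilibrium, which contradicts the choice of the interval $[0,1]$.

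By (\ref{ineq}) with $\kappa=2L$, the integral of $e^{-2L|s-t|}\delta(t,s)$ over $[0,\infty)^2$ has a bound common to all solutions bounded by $R$. Each square in (\ref{bad}) contributes at least $e^{-4Lk}/k$, and a point lies in at most $2k+1$ squares. This bounds the number of bad $j$.

Convergence follows from (\ref{ball}), since $\varepsilon$ is arbitrary, $x$ is continuous and there are finitely many equilibrium states.
\end{prf}

In the rest of the chapter we assume that $\Gamma$ is \emph{polyhedral}, that is, a maximum of finitely many affine functions. Then $G$ takes a finite number $N$ of values, each a polytope. For a value $P$ of $G$ put
\begin{equation*}
W_P=\mathrm{span}(P-P),\qquad Y_P=\{y:P\subset G(y)\}.
\end{equation*}
If $y,\hat y\in Y_P$, then $w\cdot(y-\hat y)=\Gamma(y)-\Gamma(\hat y)$ for all $w\in P$. Hence $y-\hat y\perp W_P$. Since $W_P$ is a product of subspaces of the blocks, also $h(y)-h(\hat y)\perp W_P$. Therefore the set
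\begin{equation*}
C_P=\{w\in P:\ Tw+I-h(y)\perp W_P\}
\end{equation*}
does not depend on the choice of $y\in Y_P$. Finally, let
\begin{equation*}
\gamma_P=\min\{|Tw+I-h(y)|:\ w\in P,\ y\in Y_P\}.
\end{equation*}
The minimum is attained because $h$ is proper. If $\gamma_P=0$, then $C_P$ meets $\U$. Let $\gamma$ be the least positive $\gamma_P$, with $\gamma=\infty$ if there is none, and put
\begin{equation*}
\Theta(x_0)=t_*(x_0)+2NR/\gamma .
\end{equation*}

\begin{prop}\label{plateau}
Let $\Gamma$ be polyhedral. For every solution, $[0,\infty)$ splits into at most $N$ intervals $J$ such that $P_J$ is a value of $G$ and $u(t)\in C_{P_J}$ for almost every $t\in J$. The intervals with $\gamma_{P_J}>0$ have total length at most $\Theta(x_0)$.
\end{prop}
\begin{prf}
Take two times $t,s$ at which the inclusion and (\ref{chain}) hold and at which $G(x(t))=G(x(s))=P$. Then $u(s)-u(t)\in W_P$, while $x'(t)$, $x'(s)$ and $x(s)-x(t)$ are orthogonal to $W_P$. By (\ref{trap}), $E(u(t))=E(u(s))$. So the energy takes at most $N$ values outside a null set. By Theorem \ref{energy}, the half-line splits into at most $N$ intervals $J$ of positive length on which the energy is constant. The solution is idle on each of them, so $u(t)\in P_J$ almost everywhere on $J$.

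The nonempty set $P_J$ is the intersection of finitely many sets $G(x(s_l))$. Let $y$ be the barycenter of the points $x(s_l)$. By (\ref{hull}), $P_J\subset G(y)$ and $\Gamma$ is affine on the convex hull of these points. If $w\in G(y)$, the inequalities $\Gamma(x(s_l))\ge\Gamma(y)+w\cdot(x(s_l)-y)$ therefore average to an equality. Each of them is then an equality, so $w\in P_J$. Thus $P=P_J$ is the value $G(y)$. As $x(J)\subset Y_P$, we have $x'\perp W_P$, and so $u(t)\in C_P$ almost everywhere on $J$.

Let $[a,b]\subset J\cap[t_*(x_0),\infty)$. The mean of $u$ over $[a,b]$ lies in $P$. The mean of $h(x)$ equals $h(\hat y)$ for some $\hat y\in X_J\subset Y_P$. Averaging the equation gives $\gamma_P(b-a)\le|x(b)-x(a)|\le2R$. This proves the last claim.
\end{prf}

\begin{thm}[Weak finite-time settling]\label{weak}
Let $\Gamma$ be polyhedral. For every input $I$ and every $x_0$, some solution starting at $x_0$ settles by time $\Theta(x_0)$.
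\end{thm}
\begin{prf}
Take any solution. By Proposition \ref{plateau}, its first interval $J$ with $\gamma_{P_J}=0$ begins at a time $t_1\le\Theta(x_0)$. The set $P_J$ meets $\U$, and $P_J\subset G(x(t_1))$ because the graph of $G$ is closed. Apply Proposition \ref{hold}.
\end{prf}

We call the inclusion \emph{nondegenerate} if each $C_P$ has at most one point.

\begin{thm}[Strong finite-time settling]\label{strong}
Let $\Gamma$ be polyhedral.
\begin{enumerate}[(i)]
\item If the inclusion is nondegenerate, then every output is piecewise constant with at most $N$ pieces. In particular, every solution settles. Its output lies outside $\U$ for a total time of at most $\Theta(x_0)$.
\item The inclusion is nondegenerate for all $I$ outside finitely many hyperplanes.
\item Every solution settles for every $I$ if and only if
\begin{equation}\label{minor}
e\in W_P,\quad Te\perp W_P\quad\Longrightarrow\quad e=0
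\end{equation}
for each value $P$ of $G$. In this case the inclusion is nondegenerate for every $I$.
\end{enumerate}
\end{thm}
\begin{prf}
Part (i) follows from Proposition \ref{plateau}, since $C_P$ meets $\U$ when $\gamma_P=0$.

The difference $e$ of two points of $C_P$ satisfies $e\in W_P$ and $Te\perp W_P$. So $C_P$ has at most one point if (\ref{minor}) holds for $P$. If (\ref{minor}) fails, fix a nonzero $e$ that violates it. The number $e\cdot(h(y)-Tw)$ is the same for all $w\in P$ and $y\in Y_P$, and $C_P$ is empty unless $e\cdot I$ equals this number. This proves (ii) and the sufficiency in (iii).

For necessity, keep such $P$ and $e$. Choose $x^*$ with $G(x^*)=P$, a point $u^*$ in the relative interior of $P$, and $I=h(x^*)-Tu^*$. For small $\varepsilon>0$ put
\begin{equation*}
u(t)=u^*+\varepsilon e\sin t,\qquad x'=h(x^*)-h(x)+\varepsilon Te\sin t,\qquad x(0)=x^*.
\end{equation*}
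Then $u(t)\in P$ and $|x(t)-x^*|\le\varepsilon|Te|/m$. Solving block by block shows that $x(t)-x^*\perp W_P$. Near $x^*$ we have $\Gamma(y)=\Gamma(x^*)+\max_{w\in P}w\cdot(y-x^*)$, so $P\subset G(x(t))$. Thus $(x,u)$ is a solution that does not settle.
\end{prf}

\begin{cor}\label{games}
Let $\Delta\subset\R^n$ be a polytope, let $T$ be symmetric, and let $\mathrm{BR}(y)$ be the set of maximizers of $w\mapsto w\cdot(Ty+I)$ over $\Delta$. For every solution of $y'\in\mathrm{BR}(y)-y$ there is a constant $C$, depending on the solution, such that
\begin{equation*}
\mathrm{dist}\bigl(y(t),\{w:w\in\mathrm{BR}(w)\}\bigr)\le Ce^{-t}\qquad(t\ge0).
\end{equation*}
\end{cor}
\begin{prf}
The pair $x=Ty+I$, $u=y+y'$ solves (\ref{incl}) with one block, $h(x)=x$, and $\Gamma$ the support function of $\Delta$. Let $P=P_J$ for the unbounded interval $J$ in Proposition \ref{plateau}. Then $\gamma_P=0$, so the polyhedron $\{w\in P:Tw+I\in Y_P\}$ is nonempty. Its points satisfy $w\in\mathrm{BR}(w)$.

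For $t\in J$ we have $Ty(t)+I\in Y_P$. Also $\mathrm{dist}(y(t),P)=O(e^{-t})$, because $y'=u-y$ with $u\in P$. By Hoffman's theorem \cite{Ho}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The estimate follows.
\end{prf}

\begin{rem}\
\begin{enumerate}
\item Consider a finite game whose weighted potential is a sum of terms involving at most two players each. Let $\Delta$ be the product of the strategy simplices. Then the inclusion in Corollary \ref{games} is the best-response dynamics, and the fixed points of $\mathrm{BR}$ are the Nash equilibria. This gives the rate conjectured in \cite{Ha} for all such games, including all two-player weighted potential games. Potentials with terms of higher order are not covered.
\item In the strong statement, the settling time itself has no bound common to all solutions with the same initial state. A solution of $x'\in-x+\Sign(x)$, where $\Sign=\partial|\cdot|$, may rest at $0$ for any length of time before its output jumps to $1$. This is why Theorem \ref{strong} bounds the time spent outside $\U$.
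\end{enumerate}
\end{rem}

\chapter{Applications to Hopfield networks}
An associative memory should deliver a stored pattern at its output after a finite time. We examine this for Hopfield's network \cite{H84},
\begin{equation}\label{hop}
C_ix_i'\in-h_i(x_i)+\sum_{j=1}^nT_{ij}G_j(x_j)+I_i,\qquad G_j(x)=[g_j(x^-),g_j(x^+)].
\end{equation}
We assume that $C_i>0$, that $T$ is symmetric, and that each $g_j$ is bounded and nondecreasing. We also assume that $h_i(0)=0$ and that the difference quotients of $h_i$ lie between two positive constants. The substitution $x_i\mapsto C_ix_i$ preserves these assumptions and condition (\ref{S}), so we take $C_i=1$.

Then (\ref{hop}) has the form (\ref{incl}), with scalar blocks and $\Gamma_i$ a primitive of $g_i$. Theorems \ref{energy} and \ref{conv} apply with no further condition on the activations. We now determine when the output converges in finite time.

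\begin{thm}[Finite-time recognition]\label{main}\
\begin{enumerate}[(i)]
\item Suppose that every $g_j$ in (\ref{hop}) satisfies (\ref{S}). Then for almost every $I$ there is a constant $K$ with the following properties. Every solution settles, and its output lies outside $\U$ for a total time of at most $K+t_*(x_0)$. From every $x_0$, some solution settles by time $K+t_*(x_0)$.
\item Let $g$ be bounded and nondecreasing, and let $G(x)=[g(x^-),g(x^+)]$. Suppose that for almost every $I\in\R$ the single neuron $x'\in-x-G(x)+I$ has, from every initial state, a solution that settles. Then $g$ satisfies (\ref{S}).
\end{enumerate}
\end{thm}
\begin{prf}
\emph{Step 1: the meaning of (\ref{S}).} Consider one activation $g$ and the parametrization $(x^*,w)=(\xi(z),\eta(z))$ of its filled graph. Call $z$ \emph{flat} if $g$ is constant near $x^*$. Call it \emph{steep} if $1/|g-w|$ is locally integrable. For steep $z$ and $r>0$ put
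\begin{equation*}
\omega(r)=\min\{|\hat w-w|:\ \hat w\in G(x^*-r)\cup G(x^*+r)\}.
\end{equation*}
This function is positive and nondecreasing, and
\begin{equation}\label{osg}
\frac r{\omega(r)}\le\int_0^r\frac{d\rho}{\omega(\rho)}\to0\quad\textup{as } r\to0 .
\end{equation}
Hence $(\xi',\eta')=(0,1)$ at steep points, while $(\xi',\eta')=(1,0)$ at flat points.

We claim that (\ref{S}) holds if and only if the set $A$ of points that are neither flat nor steep is null. The functions $\xi,\eta$ are monotone and Lipschitz, and their sum is the identity. So their images satisfy $|A|=|\xi(A)|+|\eta(A)|$ in Lebesgue measure. Under (\ref{S}), both terms vanish.

Conversely, let $|A|=0$. The image of the steep points under $\xi$ is null, since $\xi'=0$ there. This gives the first line of (\ref{S}). The image of the flat points under $\eta$ is countable, and $\eta$ takes every value strictly between $\inf g$ and $\sup g$. This gives the second line.

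\emph{Step 2: the choice of inputs.} Assume that every $g_j$ satisfies (\ref{S}). For almost every $z\in\R^n$, the map $\Phi$ in (\ref{Phi}) is differentiable at $z$ and each $z_i$ is flat or steep. Let $S$ be the set of steep indices. The $i$th column of $D\Phi(z)$ is $-Te_i$ for $i\in S$, and it is a positive multiple of the coordinate vector $e_i$ otherwise. So $D\Phi(z)$ is invertible exactly when the principal submatrix $T_{SS}$ is.

By (\ref{area}), $\Phi$ maps null sets and the set $\{\det D\Phi=0\}$ to null sets. Hence, for almost every $I$, there are finitely many equilibria, and at each of them all coordinates are flat or steep and $T_{SS}$ is invertible. Fix such an $I$.

\emph{Step 3: motion near an equilibrium.} Let a solution stay within distance $\varepsilon$ of an equilibrium state $x^*$ on an interval $J$. If $\varepsilon$ is small, then $u_i=u_i^*$ on $J$ for all $i\notin S$. When $S$ is empty, this gives $u=u^*$. Otherwise, put
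\begin{equation*}
y=(x-x^*)_S,\qquad r=\max_{i\in S}|y_i|,\qquad V=-\tfrac12\,y\cdot T_{SS}^{-1}y .
\end{equation*}
The quadratic form $V$ need not be definite. Since $y'=T_{SS}(u-u^*)_S-(h(x)-h(x^*))_S$, we have
\begin{equation*}
V'=-y\cdot(u-u^*)_S+y\cdot T_{SS}^{-1}(h(x)-h(x^*))_S .
\end{equation*}
Choose $C>0$ so that both $|V|$ and the absolute value of the last term are at most $C^2r^2$. Let $\omega$ be the minimum over $i\in S$ of the functions from Step 1, with $\omega(0)=0$. It still satisfies (\ref{osg}). Each product $y_i(u_i-u_i^*)$ is nonnegative, and one of them is at least $r\omega(r)$. By (\ref{osg}), for small $\varepsilon$ we obtain
\begin{equation}\label{V}
V'\le-\tfrac12r\,\omega(r)\quad\textup{almost everywhere on } J.
\end{equation}

Thus $J$ consists of three consecutive intervals, possibly empty, on which $V>0$, $V=0$ and $V<0$. On the first and the third, the function $\rho=\sqrt{|V|}/C$ is monotone and satisfies $\rho\le r\le\varepsilon$. By (\ref{V}), $|\rho'|\ge\omega(\rho)/(4C^2)$ there. Separating variables, as in the settling-time estimate of \cite{MNPR}, we see that each of these two intervals has length at most
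\begin{equation*}
\tau=4C^2\int_0^\varepsilon\frac{d\rho}{\omega(\rho)}<\infty .
\end{equation*}
In the interior of the middle interval, (\ref{V}) forces $y=0$. Then $T_{SS}(u-u^*)_S=0$, and so $u=u^*$. Therefore $u\ne u^*$ on a part of $J$ of measure at most $2\tau$. If $J$ is unbounded, then the middle interval is unbounded, and the solution settles.

\emph{Step 4: proof of (i).} Choose $\varepsilon$ and $\tau$ that work for all equilibria, and such that the closed $\varepsilon$-balls about distinct equilibrium states are disjoint. Apply Theorem \ref{conv} from time $t_*(x_0)$ on. After at most $K_\varepsilon$ unit intervals are removed, at most $K_\varepsilon+1$ intervals remain. Step 3 applies to each of them, and the last one is unbounded. So every solution settles, and its output lies outside $\U$ for a total time of at most
\begin{equation*}
t_*(x_0)+K_\varepsilon+2\tau(K_\varepsilon+1).
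\end{equation*}
At some time not exceeding this number plus $1$, we have $u(t)\in\U\cap G(x(t))$. Proposition \ref{hold} then gives the weak statement.

\emph{Step 5: proof of (ii).} For the input $I=z$, the only equilibrium of the single neuron is $(x^*,w)=(\xi(z),\eta(z))$. Discard the null set of inputs excluded in the hypothesis. Discard also the countably many $z$ for which $x^*$ is an endpoint of a nondegenerate interval $G^{-1}(w)$. If a remaining $z$ is not flat, then $G^{-1}(w)=\{x^*\}$. So a solution that settles reaches $x^*$ in finite time.

Start at $x^*+1$. Until it vanishes, $r=x-x^*$ is strictly decreasing and satisfies $r'=-\psi(r)$ almost everywhere, where $\psi(r)=r+g(x^*+r)-w$. Hence $\int_0^1dr/\psi(r)<\infty$. Since $\psi$ is increasing, $\psi(r)/r\to\infty$ as in (\ref{osg}). Therefore $g(x^*+r)-w\ge\psi(r)/2$ for small $r$, and $1/|g-w|$ is locally integrable on $[x^*,\infty)$. Starting at $x^*-1$ gives the same on the left. So $z$ is steep, and Step 1 yields (\ref{S}).
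\end{prf}

Smooth sigmoids and the saturated linear function violate (\ref{S}), and step functions satisfy it. Jumps are not needed, however. Suppose that $g$ is constant on two half-lines and locally constant almost everywhere. Let its bounded intervals of constancy have lengths $\ell_j$ and values $w_j$. Then (\ref{S}) says that
\begin{equation*}
\sum_j\frac{\ell_j}{|w_j-w|}<\infty\quad\textup{for almost every } w.
\end{equation*}
This holds if $\sum_j\ell_j|\log\ell_j|<\infty$. Indeed, almost every $w$ satisfies $|w_j-w|>\ell_j$ for all but finitely many $j$, and the sum of these terms is locally integrable in $w$. So the classical Cantor function satisfies (\ref{S}).

In contrast, take the Cantor function of a null Cantor set whose gaps of generation $k$ have equal lengths, with total length proportional to $k^{-2}$. The values on these gaps are the odd multiples of $2^{-k}$ in $(0,1)$. For every $w\in[0,1]$, generation $k$ contributes at least a constant times $1/k$ to the sum. This activation violates (\ref{S}).

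For finitely many steps, the results of Chapter 2 cover every input.

\begin{cor}\label{steps}
Suppose that each $g_j$ in (\ref{hop}) is a step function with $k_j$ jumps, $1\le k_j<\infty$, and let $N=\prod_j(2k_j+1)$.
\begin{enumerate}[(i)]
\item For every $I$ and $x_0$, some solution starting at $x_0$ settles by time $\Theta(x_0)$.
\item Every solution settles for every $I$ if and only if all principal minors of $T$ are nonzero.
\item For $I$ outside finitely many hyperplanes, every output switches fewer than $N$ times. If all principal minors are nonzero, this holds for every $I$.
\end{enumerate}
\end{cor}
\begin{prf}
The function $\Gamma$ is polyhedral, $G$ takes $N$ values, and $W_P$ runs through all coordinate subspaces. Apply Theorems \ref{weak} and \ref{strong}.
\end{prf}

We finally allow measurable dependence on time, as in \cite{MNPR}, for the rates and leak terms of sign neurons. Consider
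\begin{equation}\label{as}
x_i'=c_i(t)\bigl(-h_i(t,x_i)+v_i(u)\bigr),\qquad u_i\in\Sign(x_i),\qquad v(u)=Tu+I .
\end{equation}
We assume that $T$ is symmetric and that
\begin{equation}\label{asass}
\left\{\begin{array}{l}
c_i \textup{ is locally integrable and positive almost everywhere},\\
h_i \textup{ is a Carath\'eodory function and } x\,h_i(t,x)\ge0,\\
|h_i(t,x)|\le\beta(|x|), \textup{ where } \beta \textup{ is continuous and } \beta(0)=0.
\end{array}\right.
\end{equation}
Here $E(u)=-\frac12u\cdot Tu-I\cdot u$, and the values $P$ are the faces of the cube $[-1,1]^n$. The set $C_P$ consists of the $u\in P$ with $v_i(u)=0$ for every free coordinate $i$ of $P$. As before, nondegeneracy means that each $C_P$ has at most one point. By Theorem \ref{strong}, it holds for $I$ outside finitely many hyperplanes, and for all $I$ if no principal minor vanishes. The set $\U$ consists of the points of the cube with $u_iv_i(u)=|v_i(u)|$ for all $i$.

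The proof of Theorem \ref{energy} does not apply to (\ref{as}), so we argue by induction on the number of neurons.

\begin{thm}[Measurable rates]\label{async}
Suppose that (\ref{as}) is nondegenerate and satisfies (\ref{asass}). Then every output is piecewise constant with at most $3^n$ pieces, and $E$ strictly decreases at each switch. If $\int_0^\infty c_i=\infty$ for all $i$, then the final output belongs to $\U$.
\end{thm}
\begin{prf}
We prove the first claim for solutions on arbitrary intervals. The case $n=0$ is trivial. Almost everywhere on $\{x_i=0\}$ we have $x_i'=0$, and hence $v_i(u)=0$. So $u(t)\in C_P$ for the face $P=\prod_i\Sign(x_i(t))$, and the output takes at most $3^n$ values.

Near a time at which $x_j\ne0$, the output $u_j$ is constant. The other neurons then form a nondegenerate network of size $n-1$, whose energy differs from $E$ by a constant. By induction, switches are locally finite on $\{x\ne0\}$, and each lowers $E$. Hence each component of $\{x\neq0\}$ has finitely many pieces.

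Call a point $u$ of the cube \emph{outgoing} if $u_iv_i(u)=|v_i(u)|$ for all $i$. Call it \emph{incoming} if $u_iv_i(u)=-|v_i(u)|$ for all $i$. Suppose that $x(a)=0$ and that the output equals a constant $u^+$ just after $a$. If $v_i(u^+)\ne0$, then by (\ref{asass}) the derivative $x_i'$ has the sign of $v_i(u^+)$ just after $a$, and so does $x_i$. Thus $u^+$ is outgoing. In the same way, a constant output just before a zero of $x$ is incoming.

For any incoming $u^-$ and outgoing $u^+$,
\begin{equation}\label{inout}
2E(u^-)-2E(u^+)=\sum_i(u_i^+-u_i^-)v_i(u^+)+\sum_i(u_i^+-u_i^-)v_i(u^-)\ge0,
\end{equation}
because every summand is nonnegative. If equality holds, then for each $i$ either $u_i^+=u_i^-\in\{-1,1\}$ or $v_i(u^+)=v_i(u^-)=0$. Both points then lie in the same set $C_P$, so $u^+=u^-$.

Suppose that $(a,b)$ is a component of $\{x\ne0\}$ with $x(a)=x(b)=0$. Its first output is outgoing and its last is incoming. A switch inside $(a,b)$ would contradict (\ref{inout}). So the output is constant there and is both incoming and outgoing, which means $v(u)=0$. By (\ref{asass}), each $|x_i|$ is then nonincreasing on $(a,b)$, which is impossible.

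Consequently, the zero set of $x$ is empty, a point or an interval. In the interior of such an interval, the output is the unique zero of $v$ in the cube, which is both incoming and outgoing. By (\ref{inout}), any switch at an end of the zero set strictly lowers $E$. There are thus finitely many pieces, and no value occurs twice. This completes the induction.

If the final output $u$ is not in $\U$, then some $i$ has $v_i(u)\neq0$ and $u_i\notin\Sign(v_i(u))$. Say $v_i(u)>0$. Then $x_i\le0$ and $x_i'\ge c_iv_i(u)$ on the final half-line. This contradicts $\int_0^\infty c_i=\infty$.
\end{prf}

Nondegeneracy cannot be omitted here, even for the monotonicity of the energy. Take $n=3$, $h=0$, $c_1=1$ and
\begin{equation*}
v(u)=\bigl(u_2-u_3,\ \tfrac12+u_1,\ \tfrac12-u_1\bigr).
\end{equation*}
As long as $x_2x_3\ge0$, we may keep $x_1=0$ and $u_2=u_3\in\Sign(x_2+x_3)$, with $u_1\in[-1,1]$ arbitrary. The choices $(u_1,c_2,c_3)=(-1,6,\frac23)$ and $(1,\frac23,6)$ give $(x_2,x_3)$ the velocities $(-3,1)$ and $(1,-3)$.

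Start at $(1,1)$ and change velocity whenever an axis is hit. The path reaches the origin at time $1$. The formula $x(1+t)=-x(1-t)$ continues it, with the same two velocities, to $(-1,-1)$. The choice $(u_1,c_2,c_3)=(0,1,1)$ then returns it to $(1,1)$ along the diagonal. Repetition gives a periodic solution of a symmetric network, with all rates in $[\frac23,6]$, along which the energy alternates between $-1$ and $1$.

\end{document}
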